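# SMOOTHNESS THRESHOLDS FOR THE UNDERMONOTONICITY OF PSEUDOMONOTONE OPERATORS IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for pseudomonotone problems in Banach spaces assume that the operator is undermonotone with respect to a regular Bregman function. We ask when such a function exists. In $L_p$, $2<p<\infty$, we construct one for every quasimonotone operator which, on bounded sets, is bounded away from zero and has Hölder smoothness of order $s>p/2$. In infinite dimensions this fails for $s=p/2$, even for pseudomonotone operators. On a separable feasible set, zeros can be allowed if the operator is first multiplied by an explicit weight that preserves the solutions. Without the weight, zeros raise the critical order to at least $p-1$, and to exactly $p-1$ when $p<4$.

*Key words and phrases*: Undermonotonicity, Pseudomonotone operator, Bregman function, Proximal point algorithm, Delta-convex function, Martingale.

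## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $\mathbb B$, and let $F:\mathbb B\to\mathbb B^*$. The variational inequality for $F$ asks for $x^*\in K$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in K$.

Iusem and Nasri [6], Mashreghi and Nasri [8] and Tang and Wang [13] study proximal methods for this problem, and for equilibrium problems, under generalized monotonicity. To make the proximal subproblems solvable, they assume that $F$ is *undermonotone*: for some $\theta>0$,

$$\langle F(x)-F(y),x-y\rangle\ge-\theta\langle g'(x)-g'(y),x-y\rangle,\quad\forall x,y\in K.\tag{1.1}$$

Here $g$ is a convex function with the properties H1–H5 recalled in Section 2. The function $g$ is not part of the problem, and we are free to choose it. We call $F$ *regularizable on $K$* if (1.1) holds for at least one such $g$, and ask: **which pseudomonotone operators are regularizable?**

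In $L_p$ with $1<p\le2$, the function $g=\|\cdot\|^2$ serves every Lipschitz operator, because $g'$ is strongly monotone [14]. For $p>2$, no power of the norm serves even the pseudomonotone operator $F(x)=e^{-x_1}e_1^*$ on $\ell_p$. Indeed, at the point $e_2$ every such power has second derivative zero in the direction $e_1$.

Fitting $g$ to the problem is a familiar idea in finite dimensional optimization [1]. In Banach spaces, the closest results we know concern d.c. functions, that is, differences of continuous convex functions. A function with a regularizable gradient is d.c. Duda, Veselý and Zajíček [4] proved that $C^{1,1}$ functions are d.c. when the norm has modulus of convexity of power type 2. Zelený [15] showed that this fails in $\ell_p$ for $p>2$. Kalton, Konyagin and Veselý [7] characterized d.c. quadratic forms by means of martingales. These results concern gradients that are Lipschitz or linear. They do not use generalized monotonicity, and they do not say what higher smoothness achieves.

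Let $\mathrm{Lip}^s$ denote Hölder smoothness of order $s$ on bounded sets. For $\mathbb B=L_p$, $2<p<\infty$, we prove the following, where the counterexamples require infinite dimension.

(i) Let $F\in\mathrm{Lip}^s$, $s>p/2$, be quasimonotone on $K$. If $F$, tested on the directions of $K$, is bounded away from zero on bounded subsets of $K$, then $F$ is regularizable (Theorem 4.1). This is false for $s=p/2$, even for pseudomonotone $F$ (Theorem 5.1).

(ii) If $K$ is separable, the lower bound in (i) can be dropped after $F$ is multiplied by an explicit weight which does not change the solutions (Theorem 4.2).

(iii) For every $s<p-1$, some pseudomonotone operator in $\mathrm{Lip}^s$ with a zero is not regularizable (Theorem 5.2). If $p<4$ and $s>p-1$, every operator in $\mathrm{Lip}^s$ is regularizable (Theorem 4.3).

The exponent $p/2$ appears because quasimonotonicity bounds the negative part of $F'$ by squares of linear forms. Squaring doubles the order of their Taylor remainders.

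## 2. Preliminaries

Throughout, $\mathbb B=L_p(\mu)$ is real and $2<p<\infty$. We write $U(c,r)$ for an open ball and $U_R=U(0,R)$. The letter $C$ denotes constants that may change from line to line.

For a strictly convex, continuous, Gâteaux differentiable $g:\mathbb B\to\mathbb R$, put $D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle$. The conditions used in [13] are as follows.

- H1: Each $D_g(x,\cdot)$ has bounded level sets.
- H2: $\inf\{D_g(y,x):x\in U_R,\ \|y-x\|=t\}>0$ for all $R,t>0$.
- H3: $g'$ is uniformly continuous on bounded sets.
- H4: $g'$ is surjective.
- H5: $g(x)-\rho\|x-z\|\to\infty$ as $\|x\|\to\infty$, for all $z\in K$ and $\rho\ge0$.

The operator $F$ is *pseudomonotone* on $K$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in K$. It is *quasimonotone* if this conclusion is required only when $\langle F(x),y-x\rangle>0$.

Let $\Phi=\|\cdot\|^p$, and let $\ell_c$ be its tangent affine function at $c$. We use the following standard facts (see [10, 14]).

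- There is $c_p>0$ such that
$$\Phi(x)-\ell_c(x)\ge c_p\|x-c\|^p.\tag{2.1}$$
- The derivatives of $\|\cdot\|^2$ and $\Phi$ are Lipschitz on bounded sets.
- $\mathbb B$ is a UMD space. That is, for $1<t<\infty$, multiplying martingale differences by constants in $[-1,1]$ increases the $L_t(\mathbb B)$ norm of their sum by at most a constant factor.
- $\mathbb B^*$ has cotype 2. That is, $\sum\|b_j\|^2\le C\,\mathbb E\|\sum\xi_jb_j\|^2$ for $b_j\in\mathbb B^*$ and independent random signs $\xi_j$.

For $s>0$, let $m=\lceil s\rceil-1$. Let $[A]_{s,V}$ be the $(s-m)$-Hölder constant of the Fréchet derivative $D^mA$ on $V$, and set

$$\|A\|_{s,V}=\max_{0\le i\le m}\sup_V\|D^iA\|+[A]_{s,V}.$$

We write $A\in\mathrm{Lip}^s$ if this is finite on every ball. Taylor's formula and polarization give

$$\|A\|_{s,U_R}\le C_{s,R}\Big(\sup_{U_R}\|A\|+[A]_{s,U_R}\Big).\tag{2.2}$$

**Definition 2.1.** Let $q(x,h)\ge0$ be continuous, with $q(x,th)=t^2q(x,h)$. A real function $u$ *controls $q$ on a set $V$* if, for every segment $[x,x+h]\subset V$, the function

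$$t\mapsto u(x+th)-\int_0^t(t-\tau)\,q(x+\tau h,h)\,d\tau$$

is convex on $[0,1]$.

Informally, $u''(x)(h,h)\ge q(x,h)$. The following rules follow from the corresponding rules for convex functions.

- Control is a local property.
- It is preserved by pointwise limits, by finite-valued suprema and by adding convex functions.
- A nonnegative combination of controls controls the same combination of the functions $q$.
- If $W$ is convex and a bounded function $v$ controls $((x,z),(h,l))\mapsto q(x,h)$ on $V\times W$, then $\inf_{z\in W}v(\cdot,z)$ controls $q$ on $V$.

For a multilinear form $B$, write $B[h]=B(h,\dots,h)$. If $F$ is continuously differentiable, let $Q(x)$ be the symmetric bilinear form with $Q(x)[h]=\langle F'(x)h,h\rangle$, and put

$$q_F^-(x,h)=\max\{0,-Q(x)[h]\}.$$

For differentiable convex $g$, condition (1.1) says exactly that $\theta g$ controls $q_F^-$ on $K$.

The next lemma glues local controls. Uniform convexity is used in a similar way for d.c. approximation in [2].

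**Lemma 2.1.** *Let $V$ be convex, $v:V\to\mathbb R$ and $r,\varepsilon>0$. Suppose that for each $c\in V$ some $u_c$ controls $q$ on $V\cap U(c,r)$, with $|u_c-v|\le\varepsilon$ there. Then $q$ has a control $u$ on $V$ such that*

$$|u-v-\delta\Phi|\le\varepsilon,\qquad\text{where }\ \delta=2\varepsilon c_p^{-1}(3/r)^p.$$

*Proof.* Set $u(x)=\sup\{u_c(x)+\delta\ell_c(x):c\in V\cap U(x,r)\}$. The term with $c=x$ is at least $v(x)+\delta\Phi(x)-\varepsilon$. By (2.1), every term is at most

$$v(x)+\delta\Phi(x)+\varepsilon-\delta c_p\|x-c\|^p.$$

This proves the estimate, and shows that the terms with $\|x-c\|\ge r/3$ can be omitted. Hence, on $V\cap U(x_0,r/3)$, the function $u$ is the supremum of the fixed family of controls indexed by $c\in V\cap U(x_0,2r/3)$. ∎

A *dyadic martingale* is a finite sequence $X_0,\dots,X_N$ with $X_0$ constant and

$$d_j:=X_j-X_{j-1}=\epsilon_jv_j(\epsilon_1,\dots,\epsilon_{j-1}),$$

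where the $\epsilon_j$ are independent random signs. The following is a variant of [7, Lemma 2.4].

**Lemma 2.2.** *If $\mathbb E\sum_jq(X_{j-1},d_j)\le M$ for all dyadic martingales in $U_1$, then $q$ has a control on $U_1$ bounded by $M$.*

*Proof.* Let $-2u(x)$ be the supremum of this expectation over the martingales starting at $x$. Taking a first step from $x$ to $x\pm h$ shows that

$$u(x+h)+u(x-h)-2u(x)\ge q(x,h).$$

Thus $u$ is bounded and midpoint convex, hence continuous. The function in Definition 2.1 then has nonnegative lower symmetric second derivative, so it is convex by Schwarz's theorem. ∎

## 3. Bounded Controls

For $k\in\{1,2\}$, a *$k$-field* is a map $A$ whose values are bounded $k$-linear forms on $\mathbb B$. Put

$$q_A(x,h)=|A(x)[h]|^{2/k}.$$

This is convex in $A$. The main case is $k=1$, and $k=2$ is needed only for Theorem 4.3.

We begin with polynomial fields. The proof combines the Rademacher–Menshov decomposition with stopping times of the kind used for the variation of martingales in [11].

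**Proposition 3.1.** *Let $P$ be a polynomial $k$-field of degree at most $m$, with $\|P\|\le1$ on $U_1$. If $k=2$, assume $m\le1$. Then $q_P$ has a control on $U_1$ bounded by a constant depending only on $p$ and $m$.*

*Proof.* We check the hypothesis of Lemma 2.2 for a dyadic martingale $X$ in $U_1$.

*The case $k=2$.* Since $P$ is affine and $d_j$ is predictable up to sign, Jensen's inequality gives $\mathbb E|P(X_{j-1})[d_j]|\le\mathbb E|P(X_N)[d_j]|$. For a bilinear form $B$ with $\|B\|\le1$, choose signs $s_j$ with $s_jB[d_j]\ge0$. Then

$$\sum_j|B[d_j]|=\mathbb E_\xi B\Big(\sum_j\xi_jd_j,\sum_j\xi_js_jd_j\Big)\le\mathbb E_\xi\Big\|\sum_j\xi_jd_j\Big\|^2.$$

Take $B=P(X_N)$ and use the UMD property.

*The case $k=1$.* We proceed in three steps.

*Step 1. Every martingale $Y_0,\dots,Y_J$ in $U_1$ satisfies*

$$\mathbb E\sum_{j=1}^J\|P(Y_j)-P(Y_{j-1})\|^2\le C\log^{2m}(2J).\tag{3.1}$$

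It suffices to treat $P(x)=T(x,\dots,x)$, where $T$ is a symmetric $n$-linear map into $\mathbb B^*$ with $1\le n\le m$ and $\|T\|\le C$. Put $y_0=Y_0$, $y_j=Y_j-Y_{j-1}$ and $y_I=\sum_{i\in I}y_i$.

The increment $P(Y_j)-P(Y_{j-1})$ is a sum of $n$ terms $T(y_j,\dots)$ whose other arguments are $Y_j$ or $Y_{j-1}$. Each initial interval of the nonnegative integers is a disjoint union of dyadic intervals, at most one of each length. Expand the other arguments accordingly, and group the terms by the lengths used. The sequence of increments becomes a sum of at most $C\log^{n-1}(2J)$ sequences of the form

$$b_j=T(y_j,y_{I_2(j)},\dots,y_{I_n(j)}).$$

Here $I_\nu(j)$ is either empty or a member of a partition $\mathcal P_\nu$ of $\{0,\dots,J\}$, and $\mathcal P_\nu$ does not depend on $j$.

Take independent random signs $\xi_I^\nu$, $I\in\mathcal P_\nu$, with expectation $\mathbb E'$, and put $\xi_\emptyset^\nu=0$. For any signs $\xi_j$,

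$$\sum_j\xi_jb_j=\mathbb E'\,T\Big(\sum_j\xi_j\prod_{\nu=2}^n\xi^\nu_{I_\nu(j)}\,y_j,\ \sum_{I\in\mathcal P_2}\xi^2_Iy_I,\ \dots,\ \sum_{I\in\mathcal P_n}\xi^n_Iy_I\Big).$$

For fixed signs, each argument is bounded in $L_{2n}(\mathbb B)$ by the UMD property. Hölder's inequality gives $\mathbb E\|\sum\xi_jb_j\|^2\le C$, and cotype 2 gives $\mathbb E\sum\|b_j\|^2\le C$. Minkowski's inequality now yields (3.1).

*Step 2. Counting oscillations.* Fix $\kappa$ with $2<\kappa<2p/(p-2)$. For $n\ge0$, let $\tau_0^n=0$, and let $\tau^n_{i+1}$ be the first $j>\tau_i^n$ such that

$$\|P(X_j)-P(X_{\tau_i^n})\|\ge2^{-n},$$

or $\infty$ if there is none. Let $N_n$ be the number of $i\ge1$ with $\tau_i^n<\infty$. Applying (3.1) to $Y_i=X_{\tau_i^n\wedge N}$ gives

$$J\,4^{-n}\,\mathbb P(N_n\ge J)\le C\log^{2m}(2J).$$

Hence $\mathbb P(N_n\ge J)\le1/2$ for some $J\le C2^{\kappa n}$ that does not depend on $X$. The same argument applies conditionally after each time $\tau^n_{lJ}$. Therefore $\mathbb P(N_n\ge lJ)\le2^{-l}$, and

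$$\mathbb EN_n\le C2^{\kappa n}.\tag{3.2}$$

*Step 3. Summing over scales.* Let $a_j^n$ be the value of $P(X)$ at the last time $\tau_i^n\le j-1$. Put $a_j^{-1}=0$ and $b_j^n=a_j^n-a_j^{n-1}$. Then

$$P(X_{j-1})=\sum_{n\ge0}b_j^n,\qquad\|b_j^n\|\le3\cdot2^{-n}.$$

Fix $n$. List the finite stopping times of levels $n$ and $n-1$ (only level $0$ if $n=0$), together with $N$, in increasing order as $\sigma_0,\sigma_1,\dots$, continuing with the value $N$. Put $\Delta_i=X_{\sigma_{i+1}}-X_{\sigma_i}$. By (2.1) and optional stopping,

$$c_p\,\mathbb E\sum_i\|\Delta_i\|^p\le\mathbb E\Phi(X_N)-\Phi(X_0)\le1.$$

For $\sigma_i<j\le\sigma_{i+1}$, the functional $b_j^n$ is constant and is known at time $\sigma_i$. Orthogonality of scalar martingale differences, Hölder's inequality and (3.2) give

$$\mathbb E\sum_j\langle b_j^n,d_j\rangle^2\le9\cdot4^{-n}\,\mathbb E\sum_i\|\Delta_i\|^2\le C\,4^{-n}\,2^{\kappa n(1-2/p)}.$$

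Since $\kappa(1-2/p)<2$, the square roots of these bounds are summable in $n$. Thus $\mathbb E\sum_j\langle P(X_{j-1}),d_j\rangle^2\le C$. ∎

From here to the end of Section 4, the exponent $\alpha$ of a $k$-field satisfies

$$k+\alpha>kp/2,\qquad\text{and }\alpha\le2\text{ if }k=2.\tag{3.3}$$

**Proposition 3.2.** *For every $k$-field $A$ with $\|A\|_{\alpha,U_{2R}}<\infty$, the function $q_A$ has a control on $U_R$ bounded by $C\|A\|_{\alpha,U_{2R}}^{2/k}$, where $C$ depends only on $p$, $\alpha$ and $R$.*

*Proof.* By scaling, let $R=1$. Fix a finite dimensional subspace $Z\subset\mathbb B$. Let $\omega$ be the infimum of the numbers $M$ such that $q_A$ has a control on $U_1\cap Z$ bounded by $M$ whenever $\|A\|_{\alpha,U_2}\le1$. A large Euclidean quadratic form on $Z$ shows that $\omega<\infty$.

Take such a field $A$, a point $c\in U_1\cap Z$ and $r\le1/2$. Let $P_c$ be the Taylor polynomial of $A$ at $c$ of degree $\lceil\alpha\rceil-1$. By Proposition 3.1, $q_{P_c}$ has a control on $U_1$ bounded by $C$.

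The field $\xi\mapsto r^k(A-P_c)(c+r\xi)$ has $\|\cdot\|_{\alpha,U_2}$ norm at most $Cr^{k+\alpha}$. Take a control for it and substitute $\xi=(x-c)/r$. This gives a control of $q_{A-P_c}$ on $U(c,r)\cap Z$ bounded by $Cr^\gamma(\omega+1)$, where $\gamma=2(k+\alpha)/k>p$.

Since $q_A\le2q_{P_c}+2q_{A-P_c}$, Lemma 2.1 with $v=0$ yields

$$\omega\le Cr^{-p}+Cr^{\gamma-p}\omega,$$

with $C$ independent of $Z$ and $r$. Choosing $r$ small bounds $\omega$ independently of $Z$. Finally, take a pointwise limit of the controls along an ultrafilter refining the directed family of finite dimensional subspaces. ∎

## 4. Construction of the Bregman Function

The controls obtained so far need not be differentiable, whereas H3 requires uniform smoothness. Smoothness does not come for free: a $C^1$ d.c. function on $\mathbb R^2$ need not be a difference of $C^1$ convex functions [9]. Our method is to pass to the Moreau envelope

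$$u^\lambda(x)=\inf_z\{u(x-z)+\|z\|^2/\lambda\}$$

and then restore the control property with an error $o(\lambda)$.

If $u$ is convex on $U_R$, $|u|\le M$ and $R''<R$, then the subgradients of $u$ on $U_{R''}$ are bounded by some $L=L(M,R,R'')$. For $x\in U_{R''}$, the infimum can therefore be restricted to $\|z\|\le L\lambda$, and $0\le u(x)-u^\lambda(x)\le L^2\lambda$.

**Lemma 4.1.** *Let $R'<R$ and $M>0$. There are numbers $\eta=\eta(\lambda)>0$, tending to $0$ as $\lambda\to0$, such that the following holds for small $\lambda$. If $\|A\|_{\alpha,U_R}\le M$ and $u$ controls $q_A$ on $U_R$ with $|u|\le M$, then $q_A$ has a control $\tilde u$ on $U_{R'}$ with*

$$|\tilde u-(1+\eta)u^\lambda-C_0\eta\Phi|\le2\eta\lambda,\qquad C_0=4\cdot3^p/c_p.\tag{4.1}$$

*Proof.* Take $L$ for $R''=(R+R')/2$, and put $r=\lambda^{1/p}$ and $\rho=2L\lambda$. For $c\in U_{R'}$, define a $k$-field on the ball of radius 4 in the $L_p$ space $\mathbb B\oplus_p\mathbb B$ by

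$$\tilde A(\xi,\zeta)[(h,l)]=A(c+r\xi)[rh]-A(c+r\xi-\rho\zeta)[rh-\rho l].$$

Its supremum norm is at most $C(r^k\rho^{\min(\alpha,1)}+r^{k-1}\rho)$, and $[\tilde A]_\alpha\le Cr^{k+\alpha}$. By (2.2) and (3.3),

$$\|\tilde A\|_\alpha\le C(r^{k+\alpha}+r^{k-1+p})=o(\lambda^{k/2}).$$

Proposition 3.2 gives a control $w$ of $q_{\tilde A}$ on $U_1\times U_1$ with $|w|\le\eta^2\lambda$. Here $\eta\le1$ tends to zero and does not depend on $A$, $u$ or $c$.

On $U(c,r)\times U_\rho$, consider

$$v(x,z)=(1+\eta)\Big(u(x-z)+\frac{\|z\|^2}{\lambda}\Big)+\Big(1+\frac1\eta\Big)\,w\Big(\frac{x-c}{r},\frac z\rho\Big).$$

This function controls

$$(1+\eta)\big|A(x-z)[h-l]\big|^{2/k}+\Big(1+\frac1\eta\Big)\big|A(x)[h]-A(x-z)[h-l]\big|^{2/k},$$

which is at least $q_A(x,h)$. Hence $\inf_zv(\cdot,z)$ controls $q_A$ on $U(c,r)$, and it differs from $(1+\eta)u^\lambda$ by at most $2\eta\lambda$. Apply Lemma 2.1, noting that $r^p=\lambda$. ∎

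We iterate this lemma for a whole family of controls at once.

**Proposition 4.1.** *Let $\Pi$ be a convex set. Let the $k$-fields $A_\pi$ be affine in $\pi\in\Pi$ and bounded in $\|\cdot\|_{\alpha,U_R}$. Let $u_\pi$ be controls of $q_{A_\pi}$ on $U_R$ that are uniformly bounded and concave in $\pi$. Then, for $R'<R$, there are controls $u_\pi^*$ of $q_{A_\pi}$ on $U_{R'}$ such that $|u_\pi^*-u_\pi|\le1$ and $u^*=\sup_\pi u_\pi^*$ has a uniformly continuous derivative.*

*Proof.* Choose radii $R=R_0>R_1>\cdots$ with limit $R_\infty>R'$, and put $u_{\pi,0}=u_\pi$. Given the family $u_{\pi,n}$ on $U_{R_n}$, apply Lemma 4.1 with parameters $\lambda_n,\eta_n$ to obtain controls $\tilde u_\pi$ on $U_{R_{n+1}}$. Define

$$u_{\pi,n+1}=\sup\Big\{\sum t_i\tilde u_{\pi_i}:\ \pi=\sum t_i\pi_i\text{ is a finite convex combination}\Big\}.$$

This is concave in $\pi$, and it controls $q_{A_\pi}$ because $q_A$ is convex in $A$. It still satisfies (4.1), since $(u_{\pi,n})^{\lambda_n}$ is concave in $\pi$.

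Choose $\lambda_n$ so small that $\lambda_n,\eta_n\le2^{-n}$ and

$$|u_{\pi,n+1}-u_{\pi,n}|\le2^{-n-1}\min\{1,\eta_0\lambda_0,\dots,\eta_{n-1}\lambda_{n-1}\}\quad\text{for all }\pi.$$

The limits $u_\pi^*$ are controls on $U_{R_\infty}$. They satisfy $|u_\pi^*-u_\pi|\le1$ and $|u_\pi^*-u_{\pi,n+1}|\le\eta_n\lambda_n$.

The expression defining $(u_{\pi,n})^{\lambda_n}(x)$ is concave in $\pi$, and it is convex and weakly lower semicontinuous in $z$ on a weakly compact ball. The minimax theorem [5] therefore gives

$$\sup_\pi\,(u_{\pi,n})^{\lambda_n}=\big(\sup_\pi u_{\pi,n}\big)^{\lambda_n}.$$

The right side is an infimum of functions $x\mapsto\text{const}+\|x-y\|^2/\lambda_n$, so its second differences are at most $C\|h\|^2/\lambda_n$. Consequently, with $C$ independent of $n$,

$$u^*(x+h)+u^*(x-h)-2u^*(x)\le C\|h\|^2/\lambda_n+12\eta_n\lambda_n.$$

Let $L$ be a Lipschitz constant of $u^*$ on a ball slightly larger than $U_{R'}$. Let $\xi,\xi'$ be subgradients of $u^*$ at $x,x'\in U_{R'}$. For large $n$ and $\|h\|=t_n:=\lambda_n\sqrt{\eta_n}$,

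$$\langle\xi-\xi',h\rangle\le u^*(x+h)-u^*(x)+u^*(x'-h)-u^*(x')\le Ct_n\sqrt{\eta_n}+2L\|x-x'\|.$$

Thus $\|\xi-\xi'\|\le C\sqrt{\eta_n}+2L\|x-x'\|/t_n$. It follows that the subdifferential of $u^*$ is single-valued and uniformly continuous. ∎

Taking $\Pi$ to be a single point and using Proposition 3.2, we obtain the following.

**Corollary 4.1.** *If a $k$-field $A$ belongs to $\mathrm{Lip}^\alpha$, with $\alpha$ as in (3.3), then on every ball $q_A$ has a bounded control with uniformly continuous derivative.*

It remains to pass from balls to the whole space.

**Lemma 4.2.** *Let $F$ be continuously differentiable. Suppose that for every $R$, some bounded convex function on $U_R$ with uniformly continuous derivative controls $q_F^-$ on $K\cap U_R$. Then (1.1) holds with $\theta=1$ for a function $g$ satisfying H1–H5 and*

$$D_g(x,y)\ge c_p\|x-y\|^p.\tag{4.2}$$

*Proof.* Fix a smooth convex function $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$. Then $\Psi(a,b)=b+\psi(a-b)$ is convex and nondecreasing in each variable. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$.

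For an integer $n\ge0$, let $u$ be the given function on $\{\|x\|^2<n+4\}$. On this ball define

$$v=u+(1+\sup|u|)(\|x\|^2-n+2),$$
$$w_n=\Psi\Big(\psi(v),\ (1+\sup\psi(v))(\|x\|^2-n-2)\Big).$$

The function $w_n$ is convex and nonnegative. It vanishes for $\|x\|^2\le n-3$ and equals $v$ for $n-1\le\|x\|^2\le n+1$. For $\|x\|^2\ge n+3$ it equals the second argument of $\Psi$, and we extend it to $\mathbb B$ by that formula.

Put $g=\Phi+\sum_nw_n$. On each ball the sum is finite, so H3 holds. The shells $\{n-1<\|x\|^2<n+1\}$ cover $\mathbb B$, so $g$ controls $q_F^-$ on $K$. Inequality (4.2) follows from (2.1) and implies H1 and H2. Finally, $g\ge\Phi$ gives H5 and, by reflexivity, H4. ∎

Quasimonotonicity enters only through the next inequality, which is a form of the first order condition of Crouzeix and Ferland [3]. Let $E=\operatorname{span}(K-K)$.

**Lemma 4.3.** *Let $F$ be continuously differentiable and quasimonotone on $K$. Then at every point of $K$, for all $e,h\in E$,*

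$$\langle F,e\rangle^2Q[h]\ge2\langle F,e\rangle\langle F,h\rangle Q(e,h)-\langle F,h\rangle^2Q[e].\tag{4.3}$$

*Proof.* The given point lies in a polytope contained in $K$ whose direction space contains $e$ and $h$. By continuity, it suffices to consider a relative interior point $x$ of this polytope. Put

$$d=\langle F(x),e\rangle h-\langle F(x),h\rangle e,$$

so that $\langle F(x),d\rangle=0$. If $Q(x)[d]<0$, then $\langle F(x-td),d\rangle>0>\langle F(x+td),d\rangle$ for small $t>0$, contrary to quasimonotonicity. Hence $Q(x)[d]\ge0$, which is (4.3). ∎

Write $|F(x)|_K$ for the norm of the restriction of $F(x)$ to $E$. It equals $\|F(x)\|$ when $E$ is dense, for instance when $K$ has interior points or is the positive cone.

**Theorem 4.1.** *Let $F\in\mathrm{Lip}^s$, $s>p/2$, be quasimonotone on $K$. Suppose that $|F|_K$ is bounded away from zero on bounded subsets of $K$. Then $F$ is regularizable on $K$.*

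*Proof.* Condition (3.3) holds with $k=1$ and $\alpha=s-1$. Fix $R'<R$ with $K\cap U_{R'}\ne\emptyset$. For $c\in K\cap U_R$, choose $e_c\in E$ with

$$\langle F(c),e_c\rangle=3,\qquad\|e_c\|\le C.$$

By Proposition 3.2, the functions $Q(x)(e_c,h)^2$ have controls $v_c$ on $U_R$ with a common bound $M$.

Let $\Pi$ be the set of finitely supported probability measures on $K\cap U_R$. For a constant $\Lambda>0$ to be chosen, put

$$e_\pi=\int e_c\,d\pi(c),\qquad A_\pi(x)=Q(x)(e_\pi,\cdot),\qquad u_\pi=\int(v_c+\Lambda\ell_c)\,d\pi(c).$$

Let $u_\pi^*$ and $u^*$ be given by Proposition 4.1.

Fix $x\in K\cap U_{R'}$. The point mass at $x$ shows that $u^*(x)\ge\Lambda\Phi(x)-M-1$. If $u_\pi^*(x)\ge u^*(x)-1$, then (2.1) gives

$$\Lambda c_p\int\|x-c\|^p\,d\pi(c)\le2M+3.$$

Since $F$ is Lipschitz on $U_R$, we can choose $\Lambda$, independently of $x$ and $\pi$, so that this implies $\langle F(x),e_\pi\rangle\ge2$.

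Each point of $K\cap U_{R'}$ has a relative neighborhood $V$ on which all the functions $\langle F,e_\pi\rangle$ oscillate by at most 1. On $V$, therefore, $u^*$ is the supremum of those $u_\pi^*$ for which $\langle F,e_\pi\rangle\ge1$ throughout $V$. For these $\pi$, inequality (4.3) gives

$$q_F^-(x,h)\le Q(x)(e_\pi,h)^2+C_1\langle F(x),h\rangle^2,\qquad x\in V,\ h\in E,$$

with $C_1$ independent of $V$ and $\pi$.

By Corollary 4.1, $\langle F(x),h\rangle^2$ has a bounded control $w$ on $U_{R'}$ with uniformly continuous derivative. Then $u^*+C_1w$ controls $q_F^-$ on each $V$, and hence on $K\cap U_{R'}$. Apply Lemma 4.2. ∎

**Theorem 4.2.** *Let $K$ be separable, and let $F\in\mathrm{Lip}^s$, $s>p/2$, be quasimonotone on $K$. Take a sequence $(e_n)$ dense in the unit ball of $E$ and put*

$$\phi(x)=\sum_{n\ge1}2^{-n}\langle F(x),e_n\rangle^2.$$

*Then $\phi F$ is regularizable on $K$. It has the same solutions as $F$, and it is pseudomonotone on $K$ if $F$ is.*

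*Proof.* The weight $\phi$ vanishes exactly where $F$ annihilates $E$. Hence $\langle\phi(x)F(x),y-x\rangle$ and $\langle F(x),y-x\rangle$ have the same sign for all $x,y\in K$. This proves the last sentence.

The 1-field

$$b=\phi'+\sum_n2^{-n}\big(2\langle F,e_n\rangle Q(e_n,\cdot)-Q[e_n]F\big)$$

belongs to $\mathrm{Lip}^{s-1}$. Summing (4.3) with weights $2^{-n}$, we obtain on $K$, for $h\in E$,

$$\langle(\phi F)'h,h\rangle=\phi\,Q[h]+\langle\phi',h\rangle\langle F,h\rangle\ge\langle F,h\rangle\langle b,h\rangle\ge-\tfrac14\langle F-b,h\rangle^2.$$

Apply Corollary 4.1 to $A=(F-b)/2$, and then Lemma 4.2. ∎

**Theorem 4.3.** *If $2<p<4$ and $s>p-1$, then every $F\in\mathrm{Lip}^s$ is regularizable on $\mathbb B$.*

*Proof.* We may assume $s\le3$. Then (3.3) holds with $k=2$ and $\alpha=s-1$, and $q_F^-\le q_Q$. Apply Corollary 4.1 and Lemma 4.2. ∎

## 5. Sharpness of the Exponents

In this section $\mathbb B$ is infinite dimensional. It contains an isometric copy of $\ell_p$ that is the range of a norm one projection $P$. Replacing $F$ by $P^*FP$, we may construct our examples in $\ell_p$.

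For a dyadic martingale $X$, put

$$I(F,X)=\mathbb E\sum_j\min_{|t|\le1}q_F^-(X_{j-1}+td_j,d_j).$$

If $u$ controls $q_F^-$ on a ball containing $X$, summing second differences gives

$$I(F,X)\le2\big(\mathbb Eu(X_N)-u(X_0)\big).\tag{5.1}$$

A continuous function is bounded near $0$. Hence, if $I(F,\cdot)$ is unbounded on the martingales in each ball about $0$, then $F$ is not regularizable on any such ball.

Fix a smooth function $\chi\ge0$ with compact support in $(-1/2,1/2)$ and $\chi(0)=1$.

**Theorem 5.1.** *There are operators $F$ with $\|F\|\ge1$ on $\mathbb B$, not regularizable on any closed ball about $0$, of each of the following kinds:*

(a) *$F\in\mathrm{Lip}^{p/2}$ and $F$ is pseudomonotone on $\mathbb B$;*

(b) *$F\in\mathrm{Lip}^{p-1}$.*

*Proof.* Let $s=p/2$ in case (a) and $s=p-1$ in case (b). Put $M=\lceil s\rceil$, so that $2\le M<p$.

*Step 1. A finite dimensional block.* Fix $n\ge1$, and put $r_l=2^{-l/p}$ and $\delta=r_n$. We use coordinates $y_j$ for $1\le j\le2^n$, coordinates $x_{l,i}$ for $1\le l\le n$ and $0\le i<2^l$, and one further coordinate $z_0$. The unit vectors of $x_{l,i}$ and $z_0$ are denoted by $e_{l,i}$ and $e_0$.

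Choose a smooth function $\varphi$ equal to 0 for $|t|\le1/3$ and to 1 for $|t|\ge2/3$. Choose a smooth function $\beta\ge0$ with compact support in $\{0<|t|<1\}$, equal to 1 for $1/3\le|t|\le2/3$. Define

$$\tau=\delta^p\sum_j\varphi(y_j/\delta),\qquad\varrho=\sum_j\big(\delta\beta(y_j/\delta)\big)^p+\sum_{l,i}(|x_{l,i}|-r_l)_+^p,$$

$$w_{l,i}=\chi(2^l\tau-i)\,\chi(2^l\varrho),\qquad T_l=r_l^{s-1}\sum_ix_{l,i}\,w_{l,i}\,v_{l,i},\qquad T=\sum_{l=1}^nT_l.$$

Here $v_{l,i}=e_0^*$ in case (a), and $v_{l,i}=e_{l,i}^*$ in case (b).

*Step 2. The norm $\|T\|_s$ on the whole block is bounded independently of $n$.* For $1\le\nu\le M$, the forms $D^\nu\tau$ and $D^\nu\varrho$ are diagonal. Each coefficient is at most $C$ times the corresponding summand of $\varrho$ raised to the power $1-\nu/p$. Hölder's inequality gives

$$\|D^\nu\tau\|+\|D^\nu\varrho\|\le C\varrho^{1-\nu/p}.$$

Let $\omega_l=(2^l\varrho)^{1-M/p}$ where $2^l\varrho\le1$, and $\omega_l=0$ elsewhere. Then $\sum_l\omega_l\le C$, and the chain rule gives

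$$\|D^\nu w_{l,i}\|\le Cr_l^{-\nu}\omega_l,\qquad1\le\nu\le M.$$

For fixed $l$, the functions $w_{l,i}$ have disjoint supports, and $|x_{l,i}|\le2r_l$ on the support of $w_{l,i}$. Since $M\ge2$, every term of $D^MT_l$ contains a derivative of some $w_{l,i}$. Therefore

$$\|D^\nu T_l\|\le Cr_l^{s-\nu}\quad(0\le\nu<M),\qquad\|D^MT_l\|\le Cr_l^{s-M}\omega_l.$$

If $s=M$, summing over $l$ proves the claim. If $s<M$, the values of $D^{M-1}T$ at two points at distance $t$ differ by at most

$$C\sum_l\min\{r_l^{s-M+1},\ t\,r_l^{s-M}\}\le Ct^{s-M+1},$$

and the claim follows again.

*Step 3. A martingale.* Put $\vartheta=n^{-1/p}$ and start at $0$. For $j=0,\dots,2^n-1$ in turn, first take a step $\pm d_{l,i}$ for each pair $(l,i)$ with $i2^{-l}=j2^{-n}$, and then move $y_{j+1}$ by $\pm\delta$. The steps are

$$d_{l,i}=\vartheta r_le_{l,i}+n^{-1/2}r_l^{p/2}e_0\ \text{ in case (a)},\qquad d_{l,i}=\vartheta r_le_{l,i}\ \text{ in case (b)}.$$

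Along the segment of the step $d_{l,i}$ we have $\varrho=0$ and $\tau=i2^{-l}$. So all the cutoffs are constant there, and $w_{l,i}=1$. It follows that

$$\langle T'd_{l,i},d_{l,i}\rangle=\vartheta n^{-1/2}2^{-l}\ \text{ in case (a)},\qquad\langle T'd_{l,i},d_{l,i}\rangle=\vartheta^22^{-l}\ \text{ in case (b)}.$$

The $p$-th power of the norm of the $(x,y)$ part never exceeds $1+n\vartheta^p=2$. In case (a), the coordinate $z_0$ has total variance 1, and we stop the martingale when $|z_0|\ge2$. By Kolmogorov's inequality this happens with probability at most $1/4$. In both cases the resulting martingale $X$ lies in $U_5$, and

$$I(-T,X)\ge\tfrac34\,n^{1/2-1/p}\ \text{ in case (a)},\qquad I(-T,X)\ge n^{1-2/p}\ \text{ in case (b)}.$$

Both bounds tend to infinity with $n$.

*Step 4. Assembly.* Choose blocks $T^{(m)},X^{(m)}$ with $I(-T^{(m)},X^{(m)})\ge4^m$. Place them in $\ell_p$ so that they share only the coordinate $z_0$, on which no $T^{(m)}$ depends. Put

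$$F(z)=2e_0^*-\varepsilon\sum_{m\ge1}2^{-m}T^{(m)}(mz).$$

By Step 2, $F\in\mathrm{Lip}^s$, and $\|F-2e_0^*\|\le1$ if $\varepsilon>0$ is small. In case (a), $F$ is a positive function times $e_0^*$, so it is pseudomonotone. Finally, $X^{(m)}/m$ lies in $U_{5/m}$ and $I(F,X^{(m)}/m)\ge\varepsilon2^m/m$. The conclusion follows from (5.1). ∎

**Theorem 5.2.** *For $1<s<p-1$, there is a pseudomonotone operator $F\in\mathrm{Lip}^s$ on $\mathbb B$, with $F(0)=0$, which is not regularizable on any closed ball about $0$.*

*Proof.* Put $M=\lceil s\rceil<p$, $\delta_j=j^{-1/(s+1)}$ and $m_j=2^{-j}\delta_j^p$. Note that $\sum\delta_j^p<\infty$.

Choose a smooth, odd, nondecreasing function $b$, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,\infty)$. Choose a smooth function $a\ge0$ supported in $\{1/2\le|t|\le2\}$, with $a(t)=2-|t|$ for $3/4\le|t|\le5/4$. Define

$$G(y)=\sum_im_i\,b(y_i/\delta_i)\,e_i^*,\qquad w_j(y)=a(y_j/\delta_j)\,\chi\Big(\sum_{i<j}|4y_i/\delta_j|^p\Big).$$

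The operator $G$ is monotone and belongs to $\mathrm{Lip}^s$. On the support of $w_j$ we have $|y_j|\ge\delta_j/2$ and $|y_i|\le\delta_i/4$ for $i<j$, so these supports are disjoint. The operator

$$F=\Big(1+\sum_j\delta_j^sw_j/m_j\Big)G$$

is a positive multiple of $G$, and is therefore pseudomonotone.

We have $F=G+\sum_jT_j$, where

$$T_j=\delta_j^s\,w_j\sum_{i\ge j}\frac{m_i}{m_j}\,b(y_i/\delta_i)\,e_i^*,\qquad\|D^\nu T_j\|\le C\delta_j^{s-\nu}\quad(0\le\nu\le M).$$

Thus $[T_j]_s\le C$, and the derivatives of $T_j$ of order less than $M$ tend uniformly to zero. Since the supports are disjoint, $F\in\mathrm{Lip}^s$.

Let $N<N'$. Starting at $0$, for $j=N',N'-1,\dots,N$ take a step $\pm\delta_je_j$ followed by a step $\pm\delta_je_j/4$. Along the second of these,

$$\langle F(y),e_j\rangle=\big(m_j+\delta_j^s(2-|y_j|/\delta_j)\big)\operatorname{sign}y_j,$$

and the derivative of this expression in $y_j$ is $-\delta_j^{s-1}$. Hence

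$$I(F,X)\ge\frac1{16}\sum_{j=N}^{N'}\frac1j,\qquad\|X\|\le\frac54\Big(\sum_{j\ge N}\delta_j^p\Big)^{1/p}.$$

Choose $N$ large, let $N'\to\infty$, and use (5.1). ∎

**Remark 5.1.** Theorems 4.1 and 5.1(a) determine the exact range $s>p/2$ for pseudomonotone operators bounded away from zero. By Theorems 5.1(b) and 5.2, neither quasimonotonicity nor the lower bound can be omitted from Theorem 4.1. For comparison, the example in [15] concerns the order $s=1$ and imposes no generalized monotonicity.

**Remark 5.2.** We do not settle the case of unweighted pseudomonotone operators with zeros when $s=p-1$, or when $p\ge4$ and $s>p-1$. Nor do we claim that $p/2$ remains optimal if arbitrary weights are allowed.

## 6. Application to Equilibrium Problems

Let $f:K\times K\to\mathbb R$ vanish on the diagonal and be convex in its second argument. Assume that $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. Let

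$$S=\{x\in K:f(x,y)\ge0\text{ for all }y\in K\}.$$

We use the following case of a result of [6], restated in [13, Proposition 2.5]. Let a continuous operator $G$ satisfy (1.1) with $g$ as in H1–H5, and let $\gamma>\theta$. Then for each $x^j$ there is exactly one $\tilde x^j\in K$ such that

$$\langle G(\tilde x^j)-v^j,y-\tilde x^j\rangle\ge0\quad\forall y\in K,\qquad\text{where }v^j=\gamma\big(g'(x^j)-g'(\tilde x^j)\big).\tag{6.1}$$

We combine this proximal step with the shrinking projections of [12]. Starting from $x^0\in K_0=K$, put

$$K_{j+1}=\{y\in K_j:\langle v^j,y-\tilde x^j\rangle\le0\},\qquad x^{j+1}=\operatorname*{argmin}_{y\in K_{j+1}}D_g(y,x^0).\tag{6.2}$$

**Corollary 6.1.** *Let $K$ be separable and $S\ne\emptyset$. Suppose that, for all $x,y\in K$, the derivative of $f(x,\cdot)$ at $x$ in the direction $y-x$ is $\langle F(x),y-x\rangle$, where $F\in\mathrm{Lip}^s$ and $s>p/2$. Take $G=\phi F$ and the function $g$ constructed in Theorem 4.2, and let $\gamma>1$. Then (6.1)–(6.2) is well defined, and $x^j$ converges strongly to a minimizer of $D_g(\cdot,x^0)$ over $S$.*

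*Proof.* By convexity, $f(x,y)\ge\langle F(x),y-x\rangle$. Hence $F$ is pseudomonotone on $K$, and $S$ is the solution set of its variational inequality. By Theorem 4.2, the same holds for $G$. Pseudomonotonicity and (6.1) give $S\subset K_j$ for all $j$. So the iteration is well defined, and $D_g(x^j,x^0)$ is nondecreasing and at most $\inf_SD_g(\cdot,x^0)$.

For $i\ge j$, the optimality of $x^j$ on $K_j$ and the three-point identity give

$$D_g(x^i,x^j)\le D_g(x^i,x^0)-D_g(x^j,x^0).$$

By (4.2), $x^j$ converges to some $x^*\in K$. Since $x^{j+1}\in K_{j+1}$, the same identity gives $D_g(\tilde x^j,x^j)\le D_g(x^{j+1},x^j)\to0$. Thus $\tilde x^j\to x^*$ and $v^j\to0$. Passing to the limit in (6.1) shows that $x^*\in S$, and the bound on $D_g(x^j,x^0)$ shows that $x^*$ is a minimizer. ∎

**Remark 6.1.** The convergence argument above is standard. What is new is that undermonotonicity, which is a hypothesis in [6, 8, 13], is here deduced from smoothness. The function $g$ is obtained by an existence proof, and we make no claim about the cost of evaluating it.

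We keep all the cuts in (6.2) so as not to rely on [13, Theorem 4.4]. In passing from (4.8) to (4.9), the proof of that theorem treats a sequence with nonnegative limit as eventually nonnegative, which need not be true when the limit is zero.

## References

1. H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.*, **42** (2017), 330-348.
2. M. Cepedello Boiso, Approximation of Lipschitz functions by Δ-convex functions in Banach spaces, *Israel J. Math.*, **106** (1998), 269-284.
3. J.-P. Crouzeix and J. A. Ferland, Criteria for differentiable generalized monotone maps, *Math. Program.*, **75** (1996), 399-406.
4. J. Duda, L. Veselý and L. Zajíček, On d.c. functions and mappings, *Atti Sem. Mat. Fis. Univ. Modena*, **51** (2003), 111-138.
5. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42-47.
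6. A. N. Iusem and M. Nasri, Inexact proximal point methods for equilibrium problems in Banach spaces, *Numer. Funct. Anal. Optim.*, **28** (2007), 1279-1308.
7. N. Kalton, S. V. Konyagin and L. Veselý, Delta-semidefinite and delta-convex quadratic forms in Banach spaces, *Positivity*, **12** (2008), 221-240; arXiv:math/0605549.
8. J. Mashreghi and M. Nasri, Strong convergence of an inexact proximal point algorithm for equilibrium problems in Banach spaces, *Numer. Funct. Anal. Optim.*, **31** (2010), 1053-1071.
9. D. Pavlica, A d.c. $C^1$ function need not be difference of convex $C^1$ functions, *Comment. Math. Univ. Carolin.*, **46** (2005), 75-83.
10. G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.
11. G. Pisier and Q. Xu, The strong $p$-variation of martingales and orthogonal series, *Probab. Theory Related Fields*, **77** (1988), 497-514.
12. W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276-286.
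13. G.-J. Tang and X. Wang, An inexact proximal point algorithm for nonmonotone equilibrium problems in Banach spaces, *Taiwanese J. Math.*, **17** (2013), 2117-2133.
14. H.-K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127-1138.
15. M. Zelený, An example of a $C^{1,1}$ function, which is not a d.c. function, *Comment. Math. Univ. Carolin.*, **43** (2002), 149-154.
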